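\documentclass[11pt,reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\F}{\mathbb F}
\newcommand{\Fb}{\overline F}
\newcommand{\eqdef}{\triangleq}
\newcommand{\bch}{\mathrm{BCH}}
\newcommand{\bfs}{\bm{s}}
\newcommand{\cL}{\mathcal L}
\newcommand{\Alt}{\mathrm{Alt}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\AGL}{\mathrm{AGL}}
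\newcommand{\PGL}{\mathrm{PGL}}
\newcommand{\PSL}{\mathrm{PSL}}
\newcommand{\PGaL}{\mathrm{P\Gamma L}}
\newcommand{\AGaL}{\mathrm{A\Gamma L}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\Aut}{Aut}

\title{Coset Weights of Long Binary Primitive BCH Codes
and a Parity Obstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{94B15, 94B35, 11T06, 20B20}
\keywords{BCH codes, coset distribution, deep cosets, Berlekamp
discriminant, monodromy}

\begin{document}

\begin{abstract}
Let \(\bch(e,m)\) be the binary primitive \(e\)-error-correcting BCH code
of length \(n=2^m-1\), where \(e\geq2\) and \(2^m>2((2e-1)!!)^4\).
Consider a syndrome of coset weight greater than \(e\), let \(a\) be the
least degree of a nonzero solution of its key equation, and put
\(b=2e+1-a\).  We show that the coset weight is \(b\), \(b+1\), or
\(b+2\).  For \(w\geq\max\{b,e+2\}\), a Stickelberger--Swan parity
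condition is the only obstruction to representing the syndrome by at most
\(w\) columns.  For even \(e\) outside a set of density zero, this also
holds for \(w=b=e+1\).  We deduce that the number of cosets of weight
\(w\) is exactly \(n(n+1)^{2e-w}-\binom n{2e+1-w}\) for
\((6e+16)/5\leq w\leq2e-1\), and that the constant \(6/5\) cannot be
lowered.  For fixed \(e\geq4\), the same expression is asymptotically
correct for all \(e<w\leq2e-1\).  We also list the deep cosets for
\(e\geq4\) and give the whole coset distribution for \(e=4\).
\end{abstract}

\maketitle

\section{Introduction}

How far is a given word from a linear code, and how many words lie at each
distance?  The answer to the second question contains the covering radius.
It also determines the error probability of maximum-likelihood decoding on
the binary symmetric channel; see~\cite[Chapter~1]{MS}.

\begin{definition}
Fix a full-rank parity-check matrix of a binary linear code.  The
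\emph{coset weight} \(\ell(\bfs)\) of a syndrome \(\bfs\) is the least
number of columns with sum \(\bfs\).  The \emph{coset distribution} is the
sequence
\[
        K_w\eqdef\#\{\bfs:\ell(\bfs)=w\},\qquad w\geq0.
\]
Syndromes of the largest coset weight are called \emph{deep}.
\end{definition}

Put \(q\eqdef2^m\), \(F\eqdef\F_q\), and \(n\eqdef q-1\).  The binary
primitive narrow-sense BCH code \(\bch(e,m)\) has length \(n\), designed
distance \(2e+1\), and parity-check columns
\[
        h(x)\eqdef(x,x^3,\ldots,x^{2e-1}),\qquad x\in F^*.
\]
The same formula defines \(h\) on an algebraic closure \(\Fb\).  We assume
throughout that
\begin{equation}
\label{eq:long}
        e\geq2,\qquad q>2\bigl((2e-1)!!\bigr)^4,
\end{equation}
where \((2e-1)!!=1\cdot3\cdots(2e-1)\).  The syndrome space is then
\(F^e\), and \(K_w=\binom nw\) for \(w\leq e\).

Algebraic decoding settles the coset weights up to \(e\).  Complete
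decoding of BCH codes, which must treat the other cosets, is a classical
problem~\cite[Chapter~9]{MS}.  For \(e=2\), the coset distribution follows
from the theorem of Gorenstein, Peterson, and Zierler that the code is
quasi-perfect~\cite{GPZ}.  For \(e=3\), van der Horst and Berger gave a
complete decoder~\cite{HB}.  Charpin, Helleseth, and Zinoviev later found
the coset distribution~\cite{CHZ}, in which \(K_5=4n(n+2)/3\) for
\(m\geq8\).  For general \(e\), the largest coset weight of a long code is
\(2e-1\), by work of Vl\u{a}du\c{t} and Skorobogatov~\cite{VS} and
Cohen~\cite{Cohen}.  We are not aware of a determination of the coset
distribution, as a function of \(m\), for any \(e\geq4\).

The weights of individual cosets have recently been used in the study of
generalized covering radii.  Essayag and Zabokritskiy~\cite{EZ} proved
that \(\bch(3,m)\) has second radius eight for \(m\geq5\).  Their
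reduction rests on the description of deep syndromes in~\cite{CHZ}, which
is particular to three errors.  Belinsky and Zabokritskiy~\cite{BZ} and
Xiong, Yip, and Zullo~\cite{XYZ} bounded the generalized radii of long
codes for every \(e\).  Those bounds concern the worst syndromes.  Here we
treat each syndrome separately, under the condition~\eqref{eq:long} that
\cite{XYZ} uses for the ordinary covering radius.

For \(\bfs=(s_1,s_3,\ldots,s_{2e-1})\), put \(s_{2i}\eqdef s_i^2\).  The
\emph{key equation} of \(\bfs\) is the linear condition
\begin{equation}
\label{eq:key}
 \sigma'(z)\equiv\sigma(z)\sum_{i=1}^{2e}s_iz^{i-1}\pmod{z^{2e}},
 \qquad\sigma\in F[z].
\end{equation}
Let \(a(\bfs)\) be the least degree of a nonzero solution, where
\(\sigma(0)=0\) is allowed, and put
\[
        b(\bfs)\eqdef2e+1-a(\bfs).
\]
Let \(\cL_w(\bfs)\) be the set of monic \(f\in F[x]\) of degree \(w\)
whose roots \(x_1,\ldots,x_w\in\Fb\) satisfy \(\sum_ih(x_i)=\bfs\).  Zero
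roots and pairs of equal roots contribute nothing to this sum.  Hence
\(\ell(\bfs)\leq w\) exactly when some member of \(\cL_w(\bfs)\) splits
over \(F\).

Write \(\Omega(f)\) for the number of irreducible factors of \(f\),
counted with multiplicity.  We say that \(\bfs\) is
\emph{obstructed at \(w\)} if
\[
        \Omega(f)\not\equiv w\pmod2
        \qquad\text{for every }f\in\cL_w(\bfs).
\]
This clearly forces \(\ell(\bfs)>w\).  Our first theorem gives the
converse.  Call \(e\) \emph{admissible} if it is even and \(e+1\) is
neither \(Q^r\) nor \((Q^r-1)/(Q-1)\) for any prime power \(Q\geq3\) and
any \(r\geq2\).  The even integers that are not admissible have density
zero.

\begin{theorem}
\label{thm:weights}
Assume~\eqref{eq:long}.  Let \(\ell(\bfs)>e\), and put \(b\eqdef b(\bfs)\).
\begin{enumerate}
\item One has \(b\leq\ell(\bfs)\leq b+2\).  If \(5b\geq6e+11\), then
      \(\ell(\bfs)=b\).
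\item Let \(w\geq b\), and suppose that \(w\geq e+2\) or that \(e\) is
      admissible.  Then \(\ell(\bfs)\leq w\) if and only if \(\bfs\) is
      not obstructed at \(w\).
\end{enumerate}
\end{theorem}

For admissible \(e\), this determines the distance from every word to the
code.  The obstruction is an explicit trace condition, given
in~\eqref{eq:parity} below.  It occurs throughout a range of weights whose
length is proportional to \(e\), and then disappears.

\begin{theorem}
\label{thm:distribution}
Assume~\eqref{eq:long} and \(e\geq4\).  For \(e<w\leq2e-1\), put
\[
        K_w^0\eqdef n(n+1)^{2e-w}-\binom n{2e+1-w}.
\]
\begin{enumerate}
\item If \(5w\geq6e+16\), then \(K_w=K_w^0\).
\item If \(e\geq19\), then \(K_w>K_w^0\) for some \(w\) with
      \(5w\geq6e-13\).
\item For every \(e<w\leq2e-1\), one has \(K_w=K_w^0+O_e(n^{2e-w})\).
\end{enumerate}
\end{theorem}

\begin{corollary}
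\label{cor:deep}
Assume~\eqref{eq:long} and \(e\geq4\).  There are \(n(n+3)/2\) deep
syndromes, namely
\[
 (0,\ldots,0,\beta)\quad(\beta\in F^*)
 \qquad\text{and}\qquad
 h(\xi)+h(\xi^q)\quad(\xi\in\F_{q^2}\setminus F).
\]
For \(e=4\) and \(m\geq28\), with \(\varepsilon\in\{0,1\}\) the residue of
\(m\) modulo two,
\[
 K_5=nq^3-\binom n4-\varepsilon nq,\qquad
 K_6=nq^2-\binom n3+\varepsilon nq,\qquad
 K_7=\frac{n(n+3)}2.
\]
\end{corollary}

The proof starts from the rank-two description of the solutions
of~\eqref{eq:key}, which is familiar from algebraic
decoding~\cite{Berlekamp68,Patterson,Wu}.  In all the difficult cases
there is a polynomial \(g\) such that every \(f\in\cL_w(\bfs)\) satisfies
\[
        fg=A^2+\beta x
\]
for some polynomial \(A\) and a fixed \(\beta\neq0\).  This identity has
two uses.  First, \(f/g\) has only one ramification point, which severely
restricts the Galois group of the family.  Second, the Berlekamp
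discriminant of \(A^2+\beta x\) is given by a single coefficient of
\(A'^3/A\).  The constant \(6/5\) comes from this formula.

Several ingredients have precedents.  Pencils with symmetric Galois group
appear in~\cite{Cohen}, and quadratic resolvents of locator polynomials
in~\cite{EZ,BZ}.  For \(e=4\), a quintic pencil with \((fg)'\) constant is
computed in the proof of~\cite[Proposition~3.5]{BZ}.  We pass from an
irreducible component to a rational point as in~\cite{XYZ}.  Identifying a
Galois group by discarding roots and consulting the list of multiply
transitive groups is a method of Abhyankar~\cite{Abhyankar}.  Through that
list, our theorems depend on the classification of finite simple groups.
Families in which \(\Omega\) has constant parity go back to
Swan~\cite{Swan}; see also~\cite{CCG}.  Bluher~\cite{Bluher} found such
families over \(\F_2\) with a sharp cutoff at one third of the degree, and
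the families in Proposition~\ref{prop:existence} are of a similar kind.

Section~\ref{sec:reduction} reduces the problem to the identity above.
Section~\ref{sec:covers} proves the parity criterion, and
Section~\ref{sec:range} finds the weights at which the obstruction occurs.
Section~\ref{sec:final} completes the proofs.  The group theory is in
Appendix~\ref{sec:groups}.

\section{Preliminaries and the reduction to square families}
\label{sec:reduction}

We first solve the key equation and count its solutions.  This isolates
the syndromes whose weights require an algebraic argument.

Let \(\Lambda(\bfs)\) be the solution space of~\eqref{eq:key}, and let
\(V_w(\bfs)\) consist of the solutions of degree at most \(w\).  We omit
\(\bfs\) when it is fixed.  If \(\sigma=\prod_i(1+x_iz)\) and
\(p_l\eqdef\sum_ix_i^l\), then
\(\sigma'/\sigma=\sum_{l\geq1}p_lz^{l-1}\).  Consequently,
\begin{equation}
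\label{eq:reverse}
 \cL_w(\bfs)=\{x^w\sigma(1/x):\sigma\in V_w(\bfs),\ \sigma(0)=1\}.
\end{equation}

\begin{lemma}[A basis for the key equation]
\label{lem:basis}
One has \(a\leq e<b\).  There are \(\sigma_1,\sigma_2\) of degrees
\(a,b\), not both vanishing at zero, such that
\[
 \Lambda=\{u^2\sigma_1+v^2\sigma_2:u,v\in F[z]\},
 \qquad
 (\sigma_1\sigma_2)'\in F^*z^{2e}.
\]
Moreover, the following hold.
\begin{enumerate}
\item Every nonzero element of \(V_{2e}\) has even order at \(z=0\).
\item One has \(w\geq b\) exactly when \(V_w\) contains two nonzero
      elements whose ratio is not a square.  In that case \(\cL_w\) is an
      affine space of dimension \(w-e\).
\item Either \(\ell(\bfs)=a\) or \(\ell(\bfs)\geq b\).
\end{enumerate}
\end{lemma}

\begin{proof}
For odd \(i\), the polynomial \(1+cz^i\) has \(p_1=\cdots=p_{i-1}=0\) and
\(p_i=c\).  A suitable product of such factors is therefore a solution
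\(\sigma_0\) with \(\sigma_0(0)=1\).  Equation~\eqref{eq:key} now says that
the coefficients of \(z,z^3,\ldots,z^{2e-1}\) in \(\sigma/\sigma_0\)
vanish.  This proves~(1) and shows that \(\Lambda\) has codimension \(e\)
in \(F[z]\).

The space \(\Lambda\) is stable under multiplication by squares.  Take
elements of least even degree and of least odd degree, and name them
\(\sigma_1,\sigma_2\) in order of increasing degree.  Cancelling leading
terms shows that they generate \(\Lambda\) as stated.  The number of
degrees missing from \(\Lambda\) is \((\deg\sigma_1+\deg\sigma_2-1)/2\),
and it equals the codimension.  Thus the two degrees are \(a\) and \(b\).
The derivative of \(\sigma_1\sigma_2\) has degree \(2e\), and it is
divisible by \(z^{2e}\) by~\eqref{eq:key}.  The existence of \(\sigma_0\)
shows that \(\sigma_1(0)\) and \(\sigma_2(0)\) are not both zero.

If \(w<b\), then \(V_w\) consists of square multiples of \(\sigma_1\).  If
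\(w\geq b\), it contains \(\sigma_1\) and \(\sigma_2\), whose ratio has
nonzero derivative, and it has dimension \(w+1-e\).  This gives~(2).
Finally, suppose \(\ell(\bfs)<b\).  The polynomial \(\prod(1+x_iz)\) of a
smallest representing set is squarefree and is a square multiple of
\(\sigma_1\).  Its degree is therefore \(a\).
\end{proof}

If \(a\leq1\), then \(\sigma_1\) splits and \(\sigma_1(0)\neq0\), so
\(\ell(\bfs)\leq1\).  Hence \(\ell(\bfs)>e\) implies \(b\leq2e-1\).
The failure of the lower bound \(\ell\geq b\) to be an equality is
measured by
\[
        X_w\eqdef\#\{\bfs:b(\bfs)\leq w<\ell(\bfs)\}.
\]
Note that \(X_e=0\).  We use the notation \(K_w^0\) for every \(e\geq2\).

\begin{lemma}[The main term]
\label{lem:main-term}
For \(e<w\leq2e-1\), one has \(K_w=K_w^0+X_{w-1}-X_w\).
\end{lemma}

\begin{proof}
We first show that exactly \(q^i\) syndromes have \(a\leq i\), for
\(0\leq i\leq e\).  For squarefree \(\tau\) with \(\tau(0)=1\) and
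\(\deg\tau\leq i\), put \(j_\tau\eqdef\lfloor(i-\deg\tau)/2\rfloor\).  The
condition \(z^{2j_\tau}\tau\in\Lambda(\bfs)\) prescribes the first
\(e-j_\tau\) coordinates of \(\bfs\), so it holds for \(q^{j_\tau}\)
syndromes.  By Lemma~\ref{lem:basis}, \(\sigma_1\) has even order at zero
and no other multiple root, and \(V_i\) consists of its square multiples.
Each syndrome with \(a\leq i\) therefore satisfies exactly one of these
conditions.  The sum \(\sum_\tau q^{j_\tau}\) also counts the products
\(v^2\tau\) of degree at most \(i\) with \(v(0)=1\).  These are all the
polynomials of degree at most \(i\) with constant term one, so the sum is
\(q^i\).

Let \(e\leq w\leq2e-1\).  A syndrome has \(b>w\) exactly when
\(a\leq2e-w\).  By Lemma~\ref{lem:basis}(3), such a syndrome has weight
greater than \(w\) unless \(\ell=a\).  Also, \(\ell=a\) whenever
\(\ell\leq e\).  Hence
\[
 \#\{\bfs:\ell(\bfs)>w\}=q^{2e-w}-\sum_{i=0}^{2e-w}\binom ni+X_w.
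\]
Taking consecutive differences proves the lemma.
\end{proof}

\subsection{The gap of a locator family}

Fix \(b\leq w\leq2e-1\), and put \(k\eqdef w-e-1\).  Since
\(\dim V_w=k+2\), some nonzero element of \(V_w\) vanishes at zero.  Let
\(2j\) be the least positive order at zero of such an element.  We call
\(j\) the \emph{gap} of \(\bfs\) at \(w\).

\begin{definition}
Let \(j\geq1\) and \(k\geq0\).  A \emph{square family of type \((j,k)\)}
is a set
\[
        \{f_0+u^2g:u\in F[x],\ \deg u\leq k\},
\]
where \(f_0,g\in F[x]\) are monic of degrees \(w=e+1+k\) and
\(d\eqdef e+1-k-2j\), and \(f_0g=A_0^2+\beta x\) with \(A_0\in F[x]\) and
\(\beta\in F^*\).
\end{definition}

Every member \(f\) of a square family satisfies
\begin{equation}
\label{eq:square}
 fg=A^2+\beta x,\qquad A\eqdef A_0+ug,\qquad
 D\eqdef\deg A=j+k+d,
\end{equation}
and \(A\) is monic.  Since \((fg)'=\beta\), the polynomials \(f\) and \(g\)
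are squarefree and coprime.  This remains true for \(u\in\Fb[x]\).

\begin{lemma}[Reduction to square families]
\label{lem:square}
Let \(j\) be the gap of \(\bfs\) at \(w\).  If \(j\geq2\) or \(k=0\), then
\(\cL_w(\bfs)\) is a square family of type \((j,k)\).  If \(j\geq2\), then
\(w\leq\min\{b+1,2e-2\}\).  Conversely, every square family equals
\(\cL_w(\bfs)\) for a unique \(\bfs\), and \(b(\bfs)\leq w\).
\end{lemma}

\begin{proof}
Suppose that \(j\geq2\) or \(k=0\).  If \(\sigma_1(0)=0\), normalize
\(\sigma_2(0)=1\).  The hypothesis excludes \(z^2\sigma_2\in V_w\), so
\(w\leq b+1\).  The elements of \(V_w\) with constant term one are then
\(\sigma_2+u^2\sigma_1\), where
\(\deg u\leq\lfloor(w-a)/2\rfloor=k\).

If \(\sigma_1(0)\neq0\), then \(k\geq1\) would give \(z^2\sigma_1\in V_w\)
and \(j=1\).  Hence \(k=0\), \(a=e\), and \(b=w\).  We may normalize
\(\sigma_1(0)=1\) and \(\sigma_2(0)=0\).  The elements with constant term
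one are \(\sigma_1+u^2\sigma_2\) with \(u\in F\).

In both cases these elements have the form \(\sigma+u^2\rho\), where
\(\rho\) has order \(2j\) at zero and degree at most \(w-2k\).  Put
\(f_0\eqdef x^w\sigma(1/x)\) and \(g\eqdef x^{w-2k}\rho(1/x)\), scaling
\(\rho\) so that \(g\) is monic.  Then \(\deg g=d\).  The only odd power in
\(\sigma\rho\) is \(z^{2e+1}\), so the only odd power in
\(f_0g=x^{2e+2}(\sigma\rho)(1/x)\) is \(x\).  Now~\eqref{eq:reverse} gives
the first assertion.  If \(j\geq2\), then \(d\geq0\) gives \(w\leq2e-2\).

Conversely, a member \(f=f_0+u^2g\) of a square family satisfies
\[
        \frac{f'}f+\frac{f_0'}{f_0}=\frac{\beta u^2}{ff_0}.
\]
The right-hand side has degree at most \(-2e-2\).  Thus the roots of \(f\)
and \(f_0\) have the same first \(2e\) power sums, and the family lies in
one set \(\cL_w(\bfs)\).  The ratio \((f_0+g)/f_0\) has nonzero derivative.
Lemma~\ref{lem:basis}(2) gives \(b\leq w\), and comparison of dimensions
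gives equality of the two sets.
\end{proof}

\begin{lemma}[Removing a column at gap one]
\label{lem:remove}
Suppose that \(k\geq1\) and that \(\bfs\) has gap one at \(w\).  There is
\(\xi\in F^*\) such that \(b(\bfs+h(\xi))\leq w-1\) and \(\bfs+h(\xi)\) has
gap one at \(w-1\).
\end{lemma}

\begin{proof}
The space \(V_w\) contains elements of orders zero and two at \(z=0\).
Since \(\dim V_w\geq3\), it also contains a nonzero \(\rho\) divisible by
\(z^4\).  As \(n>3e\), we can choose \(z_0\in F^*\) with
\(\rho(z_0)\sigma_1(z_0)\neq0\).  Let \(W\) be the subspace of \(V_w\)
vanishing at \(z_0\).  Adding multiples of \(\rho\) shows that \(W\) still
contains elements of orders zero and two.  It also contains
\((z+z_0)^2\sigma_1\) and some \(\sigma_2+c\sigma_1\), whose ratio is not a
square.  Put \(\xi\eqdef1/z_0\).  Division by \(1+\xi z\) maps \(W\) into
\(V_{w-1}(\bfs+h(\xi))\) and preserves both properties.  The result follows
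from Lemma~\ref{lem:basis}(2).
\end{proof}

\section{Splitting covers and the parity criterion}
\label{sec:covers}

We now decide when a square family contains a split polynomial.  Its
generic member is
\[
        f_0+(t_0+t_1x^2+\cdots+t_kx^{2k})g.
\]
Let \(\widehat G\) and \(G\) be the Galois groups of this polynomial over
\(F(t_0,\ldots,t_k)\) and \(\Fb(t_0,\ldots,t_k)\), respectively.  Then
\(G\trianglelefteq\widehat G\leq\Sym_w\).  The purely inseparable
substitution \(t_i=u_i^2\) changes neither group.

\subsection{Rational points}

We use the following result of Cafure and
Matera~\cite[Corollary~7.4]{CM}.  An absolutely irreducible affine variety
over \(\F_q\), of dimension \(r>0\) and degree \(\delta\), has a rational
point if \(q>\max\{2(r+1)\delta^2,2\delta^4\}\).

\begin{lemma}[The Galois criterion]
\label{lem:galois}
Let \(\cL_w(\bfs)\) be a square family.  Then \(\ell(\bfs)\leq w\) if and
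only if \(G=\widehat G\).  In particular, \(\ell(\bfs)\leq w\) if \(G\) is
self-normalizing in \(\Sym_w\).  If \(G=\Alt_w\neq\widehat G\), then
\(\bfs\) is obstructed at \(w\).
\end{lemma}

\begin{proof}
All members over \(\Fb\) are squarefree, so the splitting cover is
unramified over the parameter space \(\mathbb A^{k+1}\).  Each member over
\(F\) has a Frobenius element in \(\widehat G\).  Its cycle lengths are the
degrees of the irreducible factors, and its image generates
\(\widehat G/G\).  A split member therefore forces \(G=\widehat G\).  If
\(G=\Alt_w\neq\widehat G\), every Frobenius element is odd, which is the
last assertion.

Suppose \(G=\widehat G\).  The splitting field is then regular over \(F\).
Hence the ordered roots of the generic member form the generic point of an
absolutely irreducible \(F\)-variety \(Y\) of dimension \(k+1\leq e\).  It
lies in
\[
        Z\eqdef\Bigl\{(x_1,\ldots,x_w):\sum_ih(x_i)=\bfs\Bigr\}.
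\]
The key equation is linear, so the monic polynomials over \(\Fb\) of degree
\(w\) and syndrome \(\bfs\) also form an affine space of dimension \(k+1\).
The variety \(Z\) is finite over that space, so \(Y\) is a component of
\(Z\).  B\'ezout's inequality gives \(\deg Y\leq(2e-1)!!\).
By~\eqref{eq:long}, \(Y\) has a rational point, and \(\ell(\bfs)\leq w\).
\end{proof}

\subsection{Pencils with one ramification point}

The next lemma applies to square families with \(k=0\), and to certain
lines in larger families.  For ramification groups we refer
to~\cite[Chapter~IV]{Serre}.

\begin{lemma}[Inertia of a pencil]
\label{lem:pencil}
Let \(f_0,g\in\Fb[x]\) be monic, with \((f_0g)'\) a nonzero constant and
\(\deg f_0-\deg g=2j>0\).  Let \(H\) be the Galois group of \(f_0+tg\) over
\(\Fb(t)\).
\begin{enumerate}
\item The function \(\varphi\eqdef f_0/g\) is ramified only at
      \(x=\infty\).  An inertia group \(I\) above \(t=\infty\) fixes
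      \(\deg g\) roots and is transitive on the other \(2j\).
\item One has \(I=P\rtimes T\), with \(P\) a nontrivial \(2\)-group and
      \(T\) cyclic of odd order.  The group \(H\) is transitive and is
      generated by the conjugates of \(P\).
\item If \(j=1\), then \(H\) is the full symmetric group.
\item If \(H\) is imprimitive, then \(\varphi=\psi\circ\chi\), where
      \(\psi\) is a rational function and \(\chi\) is a separable
      polynomial map of even degree at most \(j\).
\end{enumerate}
\end{lemma}

\begin{proof}
The polynomials \(f_0\) and \(g\) are coprime, so \(H\) is the monodromy
group of \(\varphi\) and is transitive.  The derivative \((f_0g)'/g^2\) has
no finite zero, the finite poles of \(\varphi\) are simple, and the pole at
infinity has order \(2j\).  This proves~(1).  The structure of \(I\) is
that of any inertia group in characteristic two, and \(P\neq1\) because
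\(I\) has an orbit of even length.  The quotient of \(H\) by the normal
closure of \(P\) defines a tame cover of \(\mathbb P^1\) with at most one
branch point.  It is trivial by Riemann--Hurwitz, which proves~(2).  If
\(j=1\), then \(H\) is a transitive group generated by transpositions,
and~(3) follows.

If \(H\) is imprimitive, L\"uroth's theorem gives
\(\varphi=\psi\circ\chi\) with both factors separable and of degree greater
than one.  The map \(\psi\) has a ramification point, which we place at
infinity.  Every point above it is ramified for \(\varphi\).  Hence
\(\chi^{-1}(\infty)=\{\infty\}\), so \(\chi\) is a polynomial and
\(2\deg\chi\leq2j\).  Since \(\chi\) has no finite ramification, its
derivative is constant and its degree is even.
\end{proof}

\begin{proposition}[Gap one]
\label{prop:gap-one}
If \(\bfs\) has gap one at \(w\), then \(\ell(\bfs)\leq w\).  Consequently,
every syndrome satisfies \(\ell(\bfs)\leq\min\{b+2,2e-1\}\).
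\end{proposition}

\begin{proof}
Lemma~\ref{lem:remove} reduces the first assertion to \(k=0\).  In that
case Lemmas~\ref{lem:square} and~\ref{lem:pencil} give \(G=\Sym_w\), and
Lemma~\ref{lem:galois} applies.  For the second assertion we may assume
\(\ell(\bfs)>e\), so that \(b\leq2e-1\).  By Lemma~\ref{lem:square}, the
gap at \(\min\{b+2,2e-1\}\) is one.
\end{proof}

\subsection{Larger gaps}

For \(j\geq2\), the group \(G\) need not contain a transposition, or even
the alternating group.  For example, the roots of
\(x^8+t_2x^4+t_1x^2+\beta x+t_0\) form an affine space over \(\F_2\).  By
Lemma~\ref{lem:galois}, however, only the normalizer of \(G\) matters.

\begin{proposition}[The group of a square family]
\label{prop:group}
Consider a square family of type \((j,k)\) with \(j\geq2\).  Suppose that
one of the following holds:
\begin{enumerate}
\item \(k\geq1\);
\item \(k=0\) and \(e\) is admissible;
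\item \(k=0\), \(j=2\), \(e\geq4\), and \(G\) is primitive.
\end{enumerate}
Then \(G=\Alt_w\), or \(G\) is self-normalizing in \(\Sym_w\).  In
particular, the syndrome of the family has weight at most \(w\) unless it
is obstructed at \(w\).
\end{proposition}

The last sentence follows from Lemma~\ref{lem:galois}.  The assertion about
\(G\) is proved in Appendix~\ref{sec:groups}.

\section{The range of the parity obstruction}
\label{sec:range}

It remains to find when \(G\) consists of even permutations.  We compute
the discriminant of a square family and use it to show that \(X_w\)
vanishes above roughly \(6e/5\).  Below that weight, \(X_w\) is positive
but small.

\subsection{The discriminant of a square family}

Let \(\Phi\) be a separable polynomial over a field \(K\) of characteristic
two, with roots \(x_i\).  Its Berlekamp discriminant~\cite{Berlekamp76} is
\[
        B(\Phi)\eqdef\sum_{i<l}\frac{x_ix_l}{(x_i+x_l)^2}.
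\]
It equals \(y^2+y\) for \(y=\sum_{i<l}x_i/(x_i+x_l)\).  Even permutations
fix \(y\), and odd permutations send it to \(y+1\).  Thus the Galois group
is even exactly when \(B(\Phi)=R^2+R\) for some \(R\in K\).  For \(K=F\),
with \(\tr\) the absolute trace, one has
\(\Omega(\Phi)\equiv\deg\Phi+\tr B(\Phi)\pmod2\).

We expand rational functions in descending powers of \(x\) and write
\([x^i]\) for the coefficient of \(x^i\).  For
\(A=x^D+a_1x^{D-1}+\cdots+a_D\), define
\[
        \Theta(A)\eqdef[x^{-2}]\frac{A'^3}A,
        \qquad M\eqdef2D-1.
\]
If \(a_i\) is given weight \(i\), then \(\Theta\) is a weighted homogeneous
polynomial of weight \(M\).

\begin{lemma}[Discriminant formula]
\label{lem:discriminant}
If \(A\in K[x]\) is monic of degree \(D\geq1\) and \(\beta\in K^*\), then
\[
 B(A^2+\beta x)=\left(\frac{\Theta(A)}\beta\right)^2+\binom D2.
\]
\end{lemma}

\begin{proof}
Put \(\Phi\eqdef A^2+\beta x\), and write
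\(A(x+y)=A+A'y+A^{[2]}y^2+\cdots\).  At a root \(x_i\) of \(\Phi\),
\[
 \prod_{l\neq i}\left(1+\frac y{x_i+x_l}\right)
 =\frac{\Phi(x_i+y)}{\beta y}
 =1+\frac{A'(x_i)^2}\beta y+\frac{A^{[2]}(x_i)^2}\beta y^3+\cdots.
\]
There is no term in \(y^2\).  With \(t_{il}\eqdef x_i/(x_i+x_l)\), Newton's
identity for the third power sum gives
\[
 \sum_{l\neq i}t_{il}^3
 =\beta^{-3}x_i^3A'(x_i)^6+\beta^{-1}x_i^3A^{[2]}(x_i)^2.
\]
Since \(t_{il}+t_{li}=1\), we have \(t_{il}^3+t_{li}^3=1+t_{il}t_{li}\).
The sum of the left-hand sides over \(i\) is therefore
\(\binom{2D}2+B(\Phi)=D+B(\Phi)\).

For a polynomial \(E\) of degree at most \(3D-3\),
\[
 \sum_ix_i^3E(x_i)^2
 =[x^{-1}]\frac{\beta x^3E^2}{A^2+\beta x}
 =\beta\left([x^{-2}]\frac EA\right)^2
  +\beta^3\left([x^{-3}]\frac E{A^3}\right)^2.
\]
To see the second equality, expand in powers of \(\beta x/A^2\).  The odd
powers contribute only even powers of \(x\), and the powers from the fourth
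onward contribute only degrees below \(-1\).  For \(E=A'^3\) the result is
\(\beta\Theta(A)^2+\beta^3D\), and for \(E=A^{[2]}\) it is
\(\beta\binom D2\).  Substitution completes the proof.
\end{proof}

For a square family, put
\[
        \Pi(u)\eqdef\beta^{-1}\Theta(A_0+ug),
\]
a polynomial in the coefficients \(u_0,\ldots,u_k\) of \(u\).
Lemma~\ref{lem:discriminant} and~\eqref{eq:square} give
\begin{equation}
\label{eq:parity}
 \Omega(f_0+u^2g)\equiv\Omega(g)+m\binom D2+\tr\Pi(u)\pmod2.
\end{equation}
The roots of \(g\) are constants, and polynomial rings are integrally
closed.  Hence we also obtain
\begin{equation}
\label{eq:even}
 G\leq\Alt_w
 \quad\Longleftrightarrow\quad
 \Pi=R^2+R\ \text{ for some }R\in\Fb[u_0,\ldots,u_k].
\end{equation}

We shall test~\eqref{eq:even} by differentiation.  The derivative of
\(\Theta\) at \(A\) in the direction of a polynomial \(E\) of degree less
than \(D\) is
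\begin{equation}
\label{eq:derivative}
 [x^{-2}]\left(\frac{A'^2E'}A+\frac{A'^3E}{A^2}\right)
 =[x^{-2}]\left(\frac{A'^2E}A\right)'
 =[x^{-1}]\frac{A'^2E}A.
\end{equation}
For \(u,v\) of degree at most \(k\), put \(\eta\eqdef ug/A_0\) and
\(\theta\eqdef vg/A_0\).  Then~\eqref{eq:derivative} becomes
\begin{equation}
\label{eq:directional}
 \beta\,\partial_v\Pi(u)
 =[x^{-1}]\left(A_0'^2(1+\eta)\theta
        +\frac{A_0^2\eta'^2\theta}{1+\eta}\right).
\end{equation}
For nonzero \(u\), the degree of \(\eta\) is \(\deg u-j-k\).  Thus
\(-\deg\eta\) and \(-\deg\theta\) can be any integers in \([j,j+k]\).

\subsection{Disappearance of the obstruction}

\begin{lemma}[A criterion for an odd permutation]
\label{lem:odd}
Suppose there are integers \(r\geq3\) and \(\nu_1,\nu_2\in[j,j+k]\), with
\(\nu_1\) odd, such that
\[
 (r-1)\nu_1+\nu_2=M<2r\mu,
 \qquad\mu\eqdef\min\{\nu_1,\nu_2\}.
\]
Then \(G\not\leq\Alt_w\).
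\end{lemma}

\begin{proof}
Restrict \(\Pi\) to the subspace \(\deg u\leq j+k-\mu\).  There \(u\)
affects only the coefficients \(a_i\) of \(A\) with \(i\geq\mu\), and it
affects them linearly.  By weighted homogeneity, the restriction has degree
at most \(M/\mu<2r\).

The part of~\eqref{eq:directional} of degree \(r-1\) in \(u\) is
\([x^{-1}]A_0^2\eta'^2\eta^{r-3}\theta\).  Choose \(u\) and \(v\) in the
subspace with \(\deg\eta=-\nu_1\) and \(\deg\theta=-\nu_2\).  Since
\(\nu_1\) is odd, \(\deg\eta'=-\nu_1-1\).  The product has degree
\[
        2D-2-(r-1)\nu_1-\nu_2=-1,
\]
so its coefficient of \(x^{-1}\) is nonzero.  If \(\Pi=R^2+R\), then
\(\partial_v\Pi=\partial_vR\).  On the subspace this forces \(\deg R\geq r\)
and \(\deg\Pi\geq2r\), a contradiction.
\end{proof}

\begin{proposition}[Large weights]
\label{prop:vanishing}
If \(5w\geq6e+11\) and \(w\leq2e-1\), then \(X_w=0\).
\end{proposition}

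\begin{proof}
Let \(b(\bfs)\leq w\).  By Proposition~\ref{prop:gap-one}, we may assume
that the gap is \(j\geq2\).  The hypothesis says that \(5k\geq e+6\), so
\(k\geq2\).  By Proposition~\ref{prop:group} and Lemma~\ref{lem:galois}, it
suffices to find integers as in Lemma~\ref{lem:odd}.

Since \(e+1=k+2j+d\), we have
\begin{equation}
\label{eq:numerics}
        2j+d\leq4k-5,\qquad M=2(j+k+d)-1.
\end{equation}
In particular, \(j\leq2k-3\) and \(M\geq3j+2\).  Let \(j_-\) and \(j_+\) be
the least and greatest odd integers in \([j,j+k]\).  As \(M\) is odd,
\(M\geq3j_-\).

First suppose \(j<k\).  Take \(\nu_1\eqdef j_-\),
\(r\eqdef\lfloor M/\nu_1\rfloor\), and \(\nu_2\eqdef M-(r-1)\nu_1\).  Then
\(r\geq3\), \(M<2r\nu_1\), and
\(\nu_1\leq\nu_2\leq2\nu_1-1\leq2j+1\leq j+k\).

Next suppose \(M\leq3j_+\).  Write \(M\) as a sum of three odd integers in
\([j_-,j_+]\) that differ by at most two.  Two of them are equal, so
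\(M=2\nu_1+\nu_2\).  Since \(\mu\geq2\), we have \(M\leq3\mu+4<6\mu\), and
\(r=3\) works.

Finally, suppose \(j\geq k\) and \(M>3j_+\).  By~\eqref{eq:numerics},
\[
        3(j+k)-1\leq M\leq10k-2j-11\leq4(j+k)-11.
\]
The first two inequalities give \(5j\leq7k-10\).  Hence \(k\geq5\) and
\(j\leq3k-10\), so \(M\geq4j+9\).  Write \(M=4\nu_1+c\) with \(\nu_1\) odd
and \(c\in\{\pm1,\pm3\}\), and put \(\nu_2\eqdef\nu_1+c\).  Both integers
lie between \((M-9)/4\) and \((M+9)/4\), and hence in \([j,j+k]\).  Also
\(M\leq4\mu+9<8\mu\), so \(r=4\) works.
\end{proof}

\subsection{Obstructed syndromes of smaller weight}

\begin{proposition}[Existence of the obstruction]
\label{prop:existence}
If \(w\geq e+1\) and \(5w\leq6e-14\), then some syndrome with \(b\leq w\)
is obstructed at \(w\).  In particular, \(X_w>0\).
\end{proposition}

\begin{proof}
Put \(k\eqdef w-e-1\), so that \(e+1\geq5k+20\).  Choose \(d\in\{3,4\}\)
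such that \(j\eqdef(e+1-k-d)/2\) is an integer, and put
\(D\eqdef j+k+d\).  Then \(j\geq2(k+d)\), and so \(3j>M\).

Choose a monic squarefree \(g\) of degree \(d\) with \(g(0)=0\) and
\[
        \Omega(g)+m\binom D2\not\equiv w\pmod2.
\]
This is possible because \(g/x\) may have either one or two irreducible
factors.  Squaring is a bijection of \(F[x]/(g)\), so there is \(A_0\) with
\(A_0^2\equiv x\pmod g\) and \(\deg(A_0-x^D)<d\).  The polynomials
\(f_0\eqdef(A_0^2+x)/g\) and \(g\) define a square family of type
\((j,k)\).

Every \(A=A_0+ug\) in this family has \(a_1=\cdots=a_{j-1}=0\) and
\(a_D=0\).  A monomial in \(a_j,\ldots,a_{D-1}\) has weight at most
\(2D-2\) if its degree is at most two, and weight at least \(3j\)
otherwise.  No such monomial has weight \(M\), so \(\Theta(A)=0\).  The
result follows from~\eqref{eq:parity} and Lemma~\ref{lem:square}.
\end{proof}

\begin{proposition}[The number of exceptions]
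\label{prop:count}
If \(e\geq4\) and \(e<w\leq2e-1\), then \(X_w=O_e(q^{2e-w-1})\).
\end{proposition}

\begin{proof}
Only square families with \(j\geq2\) contribute.  Given \(g\), let \(\rho\)
be the polynomial of degree less than \(d\) with \(\rho^2\equiv x\pmod g\),
and put \(\lambda\eqdef\sqrt\beta\).  Then \(A=gU+\lambda\rho\), where
\(U\) is monic of degree \(j+k\).  The family is determined by \(g\),
\(\lambda\), and the \(j-1\) coefficients of \(U\) that follow the leading
one.  There are therefore at most \(q^{d+j}=q^{2e+2-w-j}\) families of type
\((j,k)\).  This suffices for \(j\geq3\).

Let \(j=2\).  The family contains the line \(U=U_0+t\), where
\(U_0\eqdef x^{k+2}+\gamma x^{k+1}\).  We fix \(g\) and show that only
\(O_e(q)\) pairs \((\gamma,\lambda)\) contribute.  For fixed \(\gamma\),
write
\[
 \Theta\bigl(g(U_0+t)+\lambda\rho\bigr)=\sum_ic_i(\lambda)t^i,
\]
a polynomial of total degree at most \(M\).  By~\eqref{eq:derivative},
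\[
 c_1(0)=[x^{-1}]\frac{g^2U_0'^2}{U_0}=
 \begin{cases}
 \gamma\bigl(g(\gamma)+g(0)\bigr)^2,&k=0,\\
 \gamma^{k+1}g(\gamma)^2,&k\geq1.
 \end{cases}
\]
When \(k=0\), we have \(d=e-3\geq1\).  Thus in both cases we may assume
\(c_1(0)\neq0\), after discarding \(O_e(1)\) values of \(\gamma\).

Let \(N\) be least with \(2^N>M\).  If \(G\leq\Alt_w\), then comparing the
coefficients of \(t,t^2,\ldots,t^{2^N}\) in~\eqref{eq:even} gives
\[
 \sum_{i=0}^N\left(\frac{c_{2^i}(\lambda)}{\lambda^2}\right)^{2^{N-i}}=0.
\]
The term with \(i=0\) has a pole at \(\lambda=0\) of higher order than all
the others.  Hence this equation has \(O_e(1)\) solutions, and
\(G\not\leq\Alt_w\) for all other \(\lambda\).

By Proposition~\ref{prop:group} and Lemma~\ref{lem:galois}, it remains to
show that \(G\) is primitive when \(k=0\).  Otherwise
Lemma~\ref{lem:pencil}(4) shows that \(\varphi=f_0/g\) is a function of
\(x^2+cx\) for some \(c\neq0\).  The finite poles and the polynomial part
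of \(\varphi\) are then invariant under \(x\mapsto x+c\).  Up to a
constant, that polynomial part is \(U_0^2=x^4+\gamma^2x^2\), so
\(c=\gamma\).  Therefore \(g(x+\gamma)=g(x)\), contrary to
\(c_1(0)\neq0\).
\end{proof}

\section{Proofs of the main theorems and outlook}
\label{sec:final}

\begin{proof}[Proof of Theorem~\ref{thm:weights}]
Part~(1) follows from Lemma~\ref{lem:basis}(3) and
Propositions~\ref{prop:gap-one} and~\ref{prop:vanishing}.  For part~(2),
suppose that \(\ell(\bfs)>w\geq b\).  By Proposition~\ref{prop:gap-one}, we
have \(w<2e-1\), and the gap at \(w\) is at least two.  Thus
\(\cL_w(\bfs)\) is a square family, and Proposition~\ref{prop:group} shows
that \(\bfs\) is obstructed at \(w\).  The converse is immediate.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:distribution}]
We apply Lemma~\ref{lem:main-term}.  Part~(1) follows from
Proposition~\ref{prop:vanishing}, and part~(3) from
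Proposition~\ref{prop:count}.  For part~(2), let \(w-1\) be the largest
index with \(X_{w-1}>0\).  Proposition~\ref{prop:existence} gives
\(w-1\geq\lfloor(6e-14)/5\rfloor\), and Proposition~\ref{prop:gap-one}
gives \(w\leq2e-1\).  Hence \(5w\geq6e-13\) and
\(K_w=K_w^0+X_{w-1}>K_w^0\).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:deep}]
We claim that \(X_{2e-2}=0\).  For \(e\geq6\), this is
Proposition~\ref{prop:vanishing}.  For \(e=4,5\), a contributing family has
\(k=e-3\), \(j=2\), \(g=1\), and \(D=e-1\), and we may take
\(A_0=x^D+\gamma x^{D-1}\).  If \(A_0'\neq0\), then \(\deg A_0'=2\).  Taking
\(\deg\eta=-2\) and \(\deg\theta=-3\) shows that the part
of~\eqref{eq:directional} linear in \(u\) is nonzero.  An identity
\(\Pi=R^2+R\) would then give \(\deg\Pi\geq4>M/2\), which is impossible.
Thus \(G\not\leq\Alt_w\).  If \(A_0'=0\), then \(D=4\) and \(\gamma=0\).  In
this case \(w=8\), and \(\Omega(f_0)\) is even by~\eqref{eq:parity}.  In
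both cases Proposition~\ref{prop:group} and Lemma~\ref{lem:galois} prove
the claim.

The deep syndromes are therefore those with \(a=2\) and \(\ell>e\).  For
them, \(\sigma_1\) is a multiple of \(z^2\) or an irreducible quadratic.
This gives the stated list, which has \(n+(q^2-q)/2=n(n+3)/2\) elements.

Now let \(e=4\), for which~\eqref{eq:long} means \(m\geq28\).  Only \(X_5\)
is still unknown.  It counts families of type \((2,0)\), with \(g=x+c\) and
\(w=5\).  A transitive group of degree five is primitive, so by
Proposition~\ref{prop:group}(3) we must count the obstructed ones.
Translation of \(x\) permutes the square families and preserves
\(\Omega\).  We may therefore take \(c=0\) and multiply the count by \(q\).
Then \(A=x(x^2+\gamma x+u)\) with \(u\in F\), and
\[
 \Theta(A)=[x^{-1}]\frac{(x^2+u)^3}{x^2+\gamma x+u}
 =\gamma^5+\gamma^3u.
\]
By~\eqref{eq:parity},
\(\Omega(f)\equiv1+m+\tr((\gamma^5+\gamma^3u)/\beta)\).  This is even for
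every \(u\) exactly when \(\gamma=0\) and \(m\) is odd.  There are \(n\)
choices of \(\beta\), so \(X_5=\varepsilon nq\).
Lemma~\ref{lem:main-term} gives the three formulas.
\end{proof}

\begin{remark}
The reduction in~\cite{EZ} shows that, for \(e=3\) and \(m\geq8\), a
syndrome plane with three deep nonzero elements has zero first coordinate.
Under the hypotheses of Corollary~\ref{cor:deep}, such a plane lies in
\(\{0\}^{e-1}\times F\).  Otherwise the relation among its three nonzero
elements would give a nonempty set of at most six elements of
\(\F_{q^2}^*\) with \(p_1=p_3=p_5=0\), which the BCH bound forbids.
\end{remark}

Two parts of the problem remain open.  First, we have bounded the numbers
\(X_w\) below the threshold, but have not evaluated them for \(e\geq5\).
Second, if \(e\) is not admissible and \(w=b=e+1\), our general criterion
is the equality \(G=\widehat G\) of Lemma~\ref{lem:galois}.  Parity alone
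can fail there.  For \(e=3\) and an irreducible cubic \(x^3+cx+\beta\), the
family \(x^4+cx^2+\beta x+t\) is not obstructed.  Yet none of its members
splits, because the differences of their roots are roots of the cubic.  An
explicit criterion for odd \(e\) would have to account for the compositions
in Lemma~\ref{lem:pencil}(4).  We have also made no attempt to
optimize~\eqref{eq:long}.

\appendix

\section{Group-theoretic details for the splitting cover}
\label{sec:groups}

This appendix proves Proposition~\ref{prop:group}.  We first record the
published classifications that we need.  A \emph{Jordan complement} of a
permutation group of degree \(w\) is a set of \(c\) points, with
\(1\leq c\leq w-2\), whose pointwise stabilizer is transitive on the
remaining points.

\begin{enumerate}
\item[(G1)] A primitive group \(G\) with a Jordan complement of size \(c\)
is \(2\)-transitive.  If \(G\) is not \((c+1)\)-transitive, then one of the
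following holds~\cite{Kantor,Neumann}.
\begin{itemize}
\item The complement is a projective subspace, and either
\(\PSL_r(Q)\leq G\leq\PGaL_r(Q)\) with \(r\geq3\), or
\(G=\Alt_7<\PGL_4(2)\).
\item The complement is an affine subspace, and either
\(\mathrm{ASL}_r(Q)\leq G\leq\AGaL_r(Q)\) with \(r\geq2\), or
\(G=2^4{:}\Alt_7<\AGL_4(2)\).
\item The complement is a block of a Witt design, \(c=w-16\), and \(G\) is
\(M_{22}\), \(\Aut M_{22}\), \(M_{23}\), or \(M_{24}\).
\end{itemize}
\item[(G2)] A \(4\)-transitive group not containing \(\Alt_w\) is
\(M_{11}\), \(M_{12}\), \(M_{23}\), or \(M_{24}\).  The other
\(3\)-transitive groups not containing \(\Alt_w\) are \(\AGL_r(2)\),
\(2^4{:}\Alt_7\), \(M_{11}\) of degree \(12\), \(M_{22}\), \(\Aut M_{22}\),
and certain groups between \(\PSL_2(Q)\) and \(\PGaL_2(Q)\).
\item[(G3)] Let \(w\) be odd and not of the form \(Q^r\) or
\((Q^r-1)/(Q-1)\) with \(Q\geq3\) a prime power and \(r\geq2\).  A
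\(2\)-transitive group of degree \(w\) not containing \(\Alt_w\) is
\(\AGL_1(p)\) with \(p\) prime, \(\PGL_r(2)\), \(\Alt_7\) of degree \(15\),
\(\PSL_2(11)\) of degree \(11\), \(M_{11}\), or \(M_{23}\).
\item[(G4)] The groups listed in (G3) are self-normalizing in \(\Sym_w\).
So are \(\Sym_w\), \(\AGL_r(2)\), \(2^4{:}\Alt_7\), \(M_{11}\) of degree
\(12\), \(M_{12}\), \(M_{24}\), and \(\PGL_2(p)\) with \(p\) prime.
\end{enumerate}
Statements (G2)--(G4) are read from the list of \(2\)-transitive
groups~\cite[Chapter~7]{Cameron}.  For (G4), note that the normalizer of a
\(2\)-transitive group is again \(2\)-transitive and has the same socle.

\begin{lemma}[Two inertia subgroups]
\label{lem:two-inertia}
Let \(k\geq1\).  Then \(G\) is \(2\)-transitive.  For \(i=0,1\), it
contains the group \(H_i\) of a pencil as in Lemma~\ref{lem:pencil}, acting
on \(w-i\) points and fixing the other \(i\).  The inertia group \(I_i\) of
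this pencil fixes \(d+2i\) points and is transitive on the rest.
\end{lemma}

\begin{proof}
Consider the variety of triples \((f,x_1,x_2)\), where \(f\) is a member
over \(\Fb\) and \(x_1,x_2\) are distinct roots of \(f\).  These are not
roots of \(g\), and the equations \(f(x_1)=f(x_2)=0\) determine \(t_0,t_1\)
linearly from \(x_1,x_2,t_2,\ldots,t_k\).  The variety is therefore an open
subset of an affine space.  Its irreducibility means that \(G\) is
\(2\)-transitive.

Since the splitting cover is unramified, the group of any line in the
parameter space is a subgroup of \(G\), up to conjugacy.  For \(H_0\), take
the line \(f_0+tg\).  For \(H_1\), choose \(\xi\in\Fb\) with
\(g(\xi)\neq0\), and choose a member \((x+\xi)f_1\) vanishing at \(\xi\).
The line
\[
        (x+\xi)\bigl(f_1+t(x+\xi)g\bigr)
\]
lies in the family, and \((f_1\cdot(x+\xi)g)'=\beta\).  Now apply
Lemma~\ref{lem:pencil}(1) to both pencils.
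\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:group}]
By (G2) and (G4), we may assume that \(G\) does not contain \(\Alt_w\) and
is not \(4\)-transitive.  We show that \(G\) is one of the groups in (G4).

In case~(2), \(w\) and \(d\) are odd.  Lemma~\ref{lem:pencil} shows that
\(G\) is primitive and has a Jordan complement.  Thus (G1) and (G3) apply.

In case~(3), \(G\) has a Jordan complement of size \(w-4\).  The only such
subspaces or blocks in (G1) give \(G=\PGL_3(2)\) or \(G=\AGL_3(2)\).
Otherwise \(G\) is \((w-3)\)-transitive.  Then \(w=5\) and \(G=\AGL_1(5)\),
or \(w=6\) and \(G=\PGL_2(5)\).

We turn to case~(1), and suppose first that \(d\geq1\).  By
Lemma~\ref{lem:two-inertia}, \(G\) has Jordan complements of sizes \(d\)
and \(d+2\).  The second shows that \(G\) is in the list in (G1).  The
groups \(M_{22}\) and \(\Aut M_{22}\) have complements only of sizes
\(1,2,6\), so they do not occur.  In the projective and affine cases both
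complements are nonempty subspaces.  Their sizes can differ by two only if
\(Q=2\), which is covered by (G4), or if they are a point and a line in an
affine space \(V=\F_3^r\) with \(r\geq2\).

In the latter case, \(I_1=P\rtimes T\) fixes a line \(L\) pointwise and is
transitive on \(V\setminus L\).  Place the origin on \(L\).  Since \(P\) is
a nontrivial normal subgroup of \(I_1\), its fixed space is exactly \(L\).
Coprime action gives \(V=L\oplus[V,P]\).  The nonzero vectors of \([V,P]\)
form an \(I_1\)-invariant nonempty proper subset of \(V\setminus L\), a
contradiction.

Now suppose \(d=0\).  Then \(w\) is even, and \(I_1\) shows that \(G\) is
\(3\)-transitive.  By (G2) and (G4), we need only consider the groups with
socle \(M_{22}\), and the groups between \(\PSL_2(Q)\) and \(\PGaL_2(Q)\)
with \(Q=w-1\) odd.

In the second case, \(H_1\leq\AGaL_1(Q)\), and we may assume that
\(I_1=P\rtimes T\) lies in \(\mathrm{\Gamma L}_1(Q)\) and is transitive on
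\(\F_Q^*\).  Let \(\overline H\) be the image of \(H_1\) in
\(\mathrm{\Gamma L}_1(Q)\).  It is generated by the conjugates of \(P\), so
its image in the cyclic group \(\Aut\F_Q\) is a \(2\)-group.  Let \(O\) be
the odd part of \(\overline H\cap\F_Q^*\).  Then \(\overline H/O\) is a
\(2\)-group.  In a finite \(2\)-group, no proper subgroup has the whole
group as its normal closure.  Hence \(\overline H=O\rtimes P\).  The normal
subgroup \([O,P]P\) contains \(P\), so it equals \(\overline H\).  Since
\(O=C_O(P)\times[O,P]\), it follows that \(C_O(P)=1\).  But \(T\leq O\) and
\([T,P]\leq O\cap P=1\), so \(T=1\).  Thus \(Q-1\) is a power of two, and
\(Q\) is a prime or \(9\).  If \(Q\) is prime, then \(G=\PGL_2(Q)\), which
is covered by (G4).

It remains to exclude socle \(\PSL_2(9)\), with \(w=10\), and socle
\(M_{22}\), with \(w=22\).  Write \(w=2p\), and now let
\(I_0=P\rtimes T\), which is transitive.  The orbits of \(P\) have size
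two, so \(P\) is elementary abelian.  The cyclic group \(T\) permutes these
\(p\) orbits faithfully and transitively, so it has order \(p\).

We claim that \(T\) centralizes \(P\).  For \(p=11\), this holds because
\(|P|\leq2^8\) and \(11\nmid|\GL_8(2)|\).  For \(p=5\), the group \(T\)
lies in \(\PSL_2(9)\), so it acts trivially on \(P/(P\cap\PSL_2(9))\).  It
also acts trivially on \(P\cap\PSL_2(9)\), which has order at most eight,
and the claim follows by coprime action.  Each element of \(P\) therefore
acts in the same way on all \(p\) orbits.  Hence \(|P|=2\), and \(I_0\) is
cyclic of order \(w\).

The local extension at the unique ramification point of the pencil is thus
cyclic of degree \(2p\).  Its different exponent is \(2p-1+l\), where \(l\)
is the last lower ramification index.  Riemann--Hurwitz says that this
exponent is \(2w-2\), so \(l=2p-1\).  The Hasse--Arf
theorem~\cite[Chapter~IV, \S3]{Serre} requires \(p\mid l\).  This
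contradiction completes the proof.
\end{proof}

\end{document}
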